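\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\nxt}{\operatorname{next}}

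\title{On the Intrinsic Complexity of Kernel Reinforcement Learning:\\
Exploration Iterates the Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of reinforcement learning (RL) with kernels assumes that the Bellman
operator maps bounded functions into a ball of radius $RH$ in a reproducing kernel
Hilbert space, where $H$ is the horizon. We show that the dependence on $R$
separates RL from contextual bandits. With two actions, constant accuracy and a
horizon logarithmic in $R$, every algorithm needs $\tilde\Omega(R^4)$ episodes
for the neural tangent kernel of a ReLU network in input dimension $O(\log R)$.
Contextual bandits need only $\tilde O(R^2)$. For a Mat\'ern kernel with eigenvalue
decay $j^{-\gamma}$, the two exponents are $2/\gamma+2/\gamma^2$ and $2/\gamma$.
The regret is linear until these thresholds are reached. The exponents are exact.
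Writing $\Gamma(t)$ for the maximal information gain of $t$ samples, we give a
polynomial-time algorithm that learns from $\tilde O(\Gamma(R^2\,\Gamma(R^2)))$
episodes for every bounded kernel, while $\tilde O(\Gamma(R^2))$ episodes suffice
at any fixed horizon.
\end{abstract}

\section{Introduction}

Kernels and wide neural networks allow reinforcement learning (RL) to use function
classes of infinite dimension, whose size is limited by a norm. \citet{yang2020}
laid the foundation for this setting. They assume that the Bellman operator maps
every bounded function into the ball $\cF$ of radius $RH$ in a reproducing kernel
Hilbert space (RKHS). They then prove that optimistic value iteration has regret
$\tilde O(\delta_\cF H^2\sqrt T)$ over $T$ episodes of length $H$. The complexity
$\delta_\cF$ combines the information gain of the kernel with a covering number.
The covering number is absent for contextual bandits, and they attribute it to the
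need to explore over many steps.

Later work has sought to remove this extra cost, with the bandit rate as the
target. The lower bounds that we know of for this model also come from bandit
problems, so they leave a basic question unanswered:

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering
For the same RKHS ball and the same actions, is RL harder than contextual bandits
by more than a polynomial in the horizon? If so, by how much?}}
\end{center}

We show that it is, and that exploration can square the sample complexity. Let
$\Gamma(t)$ be the maximal information gain of $t$ samples, and fix the accuracy
and the number of actions. Up to logarithmic factors and a polynomial in $H$,
\begin{equation}\label{eq:law}
\Gamma(R^2)\ \text{ episodes suffice for contextual bandits},\qquad
\Gamma\bigl(R^2\,\Gamma(R^2)\bigr)\ \text{ suffice for RL}.
\end{equation}
Our main result is that the second bound cannot be improved for Mat\'ern kernels,
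for neural tangent kernels (NTKs), or in the worst case over kernels of a given
rank. Table~\ref{tab:summary} gives the rates. To our knowledge, this is the first
polynomial separation between the two problems in this model.

The separation is invisible when $R$ is treated as a constant. But $R$ plays the
role that the number of parameters plays in finite dimension. The usual encoding of
a tabular problem has $R\asymp\sqrt{|\cS||\cA|}$, and for a wide network $RH$ is
the distance that the weights must travel from their initial values.

\begin{table}[htb]
\centering
\begin{tabular}{ccc}
\hline
kernel & contextual bandits ($H=1$) & RL ($H\asymp\log R$)\\
\hline
any bounded kernel (upper bound) & $\Gamma(R^2)$ & $\Gamma(R^2\,\Gamma(R^2))$\\
$\gamma$-finite spectrum & $\min\{\gamma,R^2\}$ & $\min\{\gamma,R^4\}$\\
Mat\'ern, $\gamma$-polynomial decay & $R^{2/\gamma}$ & $R^{2/\gamma+2/\gamma^2}$\\
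NTK, input dimension $\gtrsim\log R$ & $R^2$ & $R^4$\\
\hline
\end{tabular}
\caption{Episodes needed for constant accuracy with two actions. The last three
rows are worst-case rates, with upper and lower bounds that match up to powers of
$\log R$ (Corollary~\ref{cor:main}).}
\label{tab:summary}
\end{table}

The two quantities in \eqref{eq:law} are the first two iterates of the map
$n\mapsto\Gamma(R^2n)$, started at $n=1$. Analyses that estimate the value function
uniformly over its domain lead to the fixed point of this map, a version of the
critical information gain of \citet{du2021}. For Mat\'ern kernels the fixed point
has exponent
\[
\frac{2}{\gamma-1}=\frac2\gamma+\frac2{\gamma^2}+\frac2{\gamma^3}+\cdots .
\]
Bandits with a continuum of actions pay for the whole series
\citep{scarlett2017}. With two actions, contextual bandits pay for one term and RL
pays for exactly two.

\vskip5pt
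\noindent{\bf Related Work.}
Improvements of the bound of \citet{yang2020} are studied by \citet{vakili2023}
and \citet{maran2024}, and \citet{vakili2024} poses the optimal rate as an open
problem. Lower bounds for kernel bandits are due to \citet{scarlett2017} and
\citet{ma2026}. The closest result on rates is that of \citet{hu2026}. They find
the minimax exponent of $T$ for Sobolev kernels with continuous actions, under a
stronger assumption that bounds the transition densities. Their norm bounds are
held fixed and enter the upper bound through a polynomial prefactor. We hold the
accuracy fixed and find the exponent of the norm. \citet{long2021} prove a curse of
dimensionality when only the rewards lie in the RKHS. \citet{golowich2024} give an
efficient algorithm for $\ell_1$-bounded linear MDPs whose sample complexity is
polynomial in the norm bound and the logarithm of the dimension.

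Our hard instance descends from combination locks with hidden good and bad states
\citep{sekhari2021,jia2023,krishnamurthy2025} and from the planted subsets of
\citet{foster2022}. Those constructions use so many states that none is likely to
be seen twice, and they do not satisfy Bellman closure. Here closure limits the
number of states, and the tight bound requires an analysis far beyond the first
repetition. For this we use the factorization of the likelihood on trees, an idea
familiar from sparse block models \citep{mossel2015}.

Our algorithm uses exponential-weights policy updates with optimistic evaluation
\citep{evendar2009,cai2020,liu2023}. It builds policy covers step by step and is
analyzed against a truncated comparator, as in \citet{mhammedi2023} and
\citet{golowich2024}. The new ingredient is an exploration reward computed from
kernel canonical correlations \citep{bach2002} between consecutive steps. It rests
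on an approximate form of coverability \citep{xie2023}, which we derive from the
closure assumption.

\section{Background}

\subsection{Episodic Markov Decision Processes}

An episodic Markov decision process (MDP) has a standard Borel state space $\cS$,
a finite set $\cA$ of $A\ge2$ actions, transition kernels $\PP_h$, and
deterministic rewards $r_h\colon\cZ\to[0,1]$. Here $h\in[H]$ and
$\cZ=\cS\times\cA$. The initial states are drawn independently from a fixed
distribution, which may be a point mass. We write $z_h=(x_h,a_h)$ for the pair
visited at step $h$, $V_1^\pi$ for the value of a policy $\pi$, and $\pi^\star$ for
an optimal Markov policy, with value $V_1^\star$. If $\pi^t$ is played in episode
$t$, then
\[
\mathrm{Regret}(T)=\sum_{t=1}^T\bigl[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\bigr].
\]
For a measure $\rho$, we write $\rho(f)=\int f\,d\rho$ and
$\|f\|_\rho^2=\rho(f^2)$. Transition kernels act on functions by
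$(\PP_hV)(z)=\int V\,d\PP_h(\cdot\,|\,z)$ and on measures by
$(\rho\PP_h)(V)=\rho(\PP_hV)$. The kernel $\bar\PP_h$ from $\cZ$ to $\cZ$ draws the
next state from $\PP_h$ and then a uniform action. The Euclidean norm is $|\cdot|$.

\subsection{Reproducing Kernels and Information Gain}

Let $K$ be a known measurable kernel on $\cZ$ with $K(z,z)\le1$, RKHS $\cH$ and
feature map $\phi$. For $t\ge1$, define
\[
\Gamma(t)=\max\Bigl\{1,\ \sup_G\tfrac12\log\det(I+G)\Bigr\},
\]
where $G$ ranges over the Gram matrices of $\lceil t\rceil$ points, with
repetitions allowed. The function $\Gamma$ is nondecreasing, and Fischer's
determinant inequality gives
\begin{equation}\label{eq:subadd}
\Gamma(t)\le t,\qquad \Gamma(ct)\le\lceil c\rceil\,\Gamma(t)\quad\text{for }c\ge1 .
\end{equation}

\section{A Hard Family of MDPs and a Matching Algorithm}

\subsection{The Hidden Funnel}\label{sec:funnel}

The construction needs the RKHS ball to resolve $N$ cells at once, and also $S$
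points inside any one cell. Throughout this subsection $\cA=\{0,1\}$.

\begin{definition}\label{def:system}
An \emph{$(N,S,R)$-system} consists of states $x_{ij}$ and measurable functions
$\Phi_i,\varphi_{ij}\colon\cS\to[0,1]$, for $0\le i<N$ and $j\in[S]$, with two
properties.
\begin{itemize}
\item[(i)] $\sum_i\Phi_i\le1$, $\sum_j\varphi_{ij}\le\Phi_i$ and
$\varphi_{ij}(x_{ij})=1$.
\item[(ii)] For every $i^*$ and all coefficients in $[-1,1]$, the function
\begin{equation}\label{eq:system}
(x,a)\mapsto\alpha+\sum_i\alpha_{ia}\Phi_i(x)+\sum_j\alpha'_{ja}\varphi_{i^*j}(x)
\end{equation}
has RKHS norm at most $R/2$.
\end{itemize}
\end{definition}

We call $\{x_{ij}\}_{j\in[S]}$ \emph{cell $i$}, and write $\mathsf U_i$ for the
uniform distribution on it. Let $N\ge2$ and $S\ge16$ be powers of two, and set
$h_0=\log_2N$ and $L=\log_2S-3$. For $0\le\ell\le L$, we call step $h_0+1+\ell$
\emph{level $\ell$}.

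\vskip5pt
\noindent{\bf The null MDP.}
The initial state is $x_{0,1}$. Action $a$ in cell $i$ leads to a uniform state of
cell
\[
\nxt_h(i,a)=
\begin{cases}
(2i+a)\bmod N,& h\le h_0,\\
0,& h=h_0+1+L,\\
i,&\text{otherwise}.
\end{cases}
\]
Thus the first $h_0$ actions select a cell. The agent stays there through level $L$
and is then sent to cell $0$. The reward is $r_h=\Phi_1$ at the $H_0=H-h_0-L-1$
steps after level $L$, and $r_h=0$ before. No policy earns any reward.

\vskip5pt
\noindent{\bf The planted MDPs.}
Choose a cell $i^*$ and draw independent labels
$\xi_{\ell j}\in\{0,1,\bot\}$, for $0\le\ell\le L$ and $j\in[S]$, with
\[
\Pr(\xi_{\ell j}=0)=\Pr(\xi_{\ell j}=1)=2^{-\ell-1}.
\]
The state $x_{i^*j}$ is \emph{dead} at level $\ell$ if $\xi_{\ell j}=\bot$, and
\emph{alive} otherwise. Action $a$ is \emph{correct} there if $\xi_{\ell j}=a$. We
change the transitions out of cell $i^*$ as follows.
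\begin{itemize}
\item At level $\ell<L$, a correct action leads to a uniform alive state of level
$\ell+1$. Any other action leads to a uniform dead state of that level. If the
required set is empty, the null transition is kept.
\item At level $L$, alive states lead to $\mathsf U_1$.
\end{itemize}
All states are alive at level $0$, and the alive set roughly halves at each level.
Random actions are correct at the matching rate, so the states they reach look
uniform.

Let $p_{hja}$ be the resulting law of the next state from $(x_{i^*j},a)$ at step
$h$. We extend the MDP to all of $\cS$ by
\begin{equation}\label{eq:extend}
\PP_h(\cdot\,|\,x,a)=\mathsf U_0
+\sum_i\Phi_i(x)\bigl(\mathsf U_{\nxt_h(i,a)}-\mathsf U_0\bigr)
+\sum_j\varphi_{i^*j}(x)\bigl(p_{hja}-\mathsf U_{\nxt_h(i^*,a)}\bigr).
\end{equation}
By property (i), this is a convex combination of probability measures, and it
agrees with the description above at every $x_{ij}$.

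\subsection{Exploration by Canonical Correlations}

For a target accuracy $\epsilon\in(0,1)$ and a small absolute constant
$c_0\le1/2$, set
\begin{gather*}
\sigma=\frac{c_0\epsilon}{A^{3/2}H^2},\qquad D=\frac{30\,\Gamma(R^2)}{\sigma^6},\qquad
C=\frac D{\sigma^3},\qquad t_0=\frac{4R^2C}{\sigma^2},\\
n=\Bigl\lceil\frac{12\,\Gamma(t_0)}{\sigma^3}\Bigr\rceil,\qquad
\lambda=\frac{n+1}{t_0},\qquad
m=\Bigl\lceil\frac{3n}{\sigma^2}\log\frac{6n}\sigma\Bigr\rceil,\qquad
J=\Bigl\lceil\frac{\log A}{\sigma^2}\Bigr\rceil .
\end{gather*}
We use three subroutines. In each, $\rho$ is the law of $z_h$ under a given policy,
and every sample comes from a fresh episode.

\vskip5pt
\noindent\textsc{Features}$(\rho)$. Draw $z^1,\dots,z^n\sim\rho$. Let $G$ be their
Gram matrix, $k(z)=(K(z^i,z))_{i\le n}$, and
$b(z)^2=\lambda^{-1}[K(z,z)-k(z)^\top(G+\lambda I)^{-1}k(z)]$. Return
\[
U=\{z\colon b(z)>\sigma\},\qquad w(z)=\one\{z\notin U\}\,(G+\lambda I)^{-1}k(z)\in\RR^n .
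\]

\noindent\textsc{Fit}$(\rho,y,M)$. Here $M\le1$, and $y\in[0,M]$ is a response
computed from the reward and the transition. Run \textsc{Features}$(\rho)$, and
record the responses $\mathbf y\in\RR^n$ of its $n$ episodes. Return the function
that equals $M$ on $U$ and equals $\la w(z),\mathbf y\ra$, clipped to $[0,M]$, off
$U$.

\vskip5pt
\noindent\textsc{Novelty}$(\rho)$. Let $\rho'=\rho\bar\PP_h$. Obtain $(U,w)$ from
\textsc{Features}$(\rho)$ and $(U',w')$ from \textsc{Features}$(\rho')$. Draw $m$
pairs $(z,z')$ with $z\sim\rho$ and $z'\sim\bar\PP_h(\cdot\,|\,z)$. Writing
$\hat\EE$ for their average, form
\begin{equation}\label{eq:cov}
\hat\Sigma=\hat\EE[w(z)w(z)^\top]+\tfrac{\sigma^2}nI,\quad
\hat\Sigma'=\hat\EE[w'(z')w'(z')^\top]+\tfrac{\sigma^2}nI,\quad
\hat X=\hat\EE[w(z)w'(z')^\top].
\end{equation}
Let $\Pi$ project onto the left singular vectors of
$\hat M=\hat\Sigma^{-1/2}\hat X\hat\Sigma'^{-1/2}$ whose singular values exceed
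$6\sigma$. Return
\[
u=\max\bigl\{\one_B,\ \textsc{Fit}(\rho,\one\{z'\in U'\},1)\bigr\},\qquad
B=U\cup\bigl\{z\colon|\Pi\hat\Sigma^{-1/2}w(z)|^2>D/\sigma\bigr\}.
\]

The function $b$ is the bonus of \citet{yang2020}. With our choice of $\lambda$ it
controls the variance of the regression, but the bias is small only on average over
$\rho$. Algorithm~\ref{alg:main} therefore builds, for each step $h$, a policy $p_h$
that covers most of the optimal state distribution within a factor $C$. The reward
$u$ finds what a candidate cover misses, because a rare set that can be reached
creates a strong correlation between consecutive steps.

\begin{algorithm}[ht]
\caption{Policy Optimization with Canonical-Correlation Rewards}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $p_1$ and $p_2$ be the uniform policy.
\FOR{the exploration stages $h=1,\dots,H-2$, and then the final stage $h=H$}
\STATE Let $\pi^1$ be the uniform policy.
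\FOR{round $k=1,\dots,J$}
\STATE Set $V^k_{h+1}=0$.
\FOR{$i=h,\dots,1$}
\STATE Let $\rho_i^k$ be the law of $z_i$ when a fair coin selects $p_i$ or $\pi^k$
for the episode.
\STATE $Q_i^k\gets\begin{cases}
\textsc{Novelty}(\rho_h^k),&\text{exploration stage, }i=h,\\
\textsc{Fit}\bigl(\rho_i^k,\ V_{i+1}^k(x_{i+1}),\ 1\bigr),&\text{exploration stage, }i<h,\\
\textsc{Fit}\bigl(\rho_i^k,\ \frac{r_i(z_i)}H+V_{i+1}^k(x_{i+1}),\ \frac{H-i+1}H\bigr),&\text{final stage}.
\end{cases}$
\STATE Set $V_i^k(x)=\la Q_i^k(x,\cdot),\pi_i^k(\cdot\,|\,x)\ra$ and
$\pi_i^{k+1}(a\,|\,x)\propto\pi_i^k(a\,|\,x)\exp(\sigma Q_i^k(x,a))$.
\ENDFOR
\ENDFOR
\STATE Draw $k$ uniformly from $[J]$. In the final stage, return $\pi^k$.
\STATE Otherwise let $p_{h+2}$ select $p_h$ or $\pi^k$ by a fair coin, follow it
through step $h$, and then act uniformly.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

We work under the closure assumption of \citet[\S4.1]{yang2020}, whose constant
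$R_Q$ we call $R$.

\begin{assumption}\label{ass:closure}
For every $h\in[H]$ and every measurable $V\colon\cS\to[0,H]$, we have
$\|r_h+\PP_hV\|_\cH\le RH$, where $R\ge1$ is known.
\end{assumption}

Applying this to the positive and negative parts of $HV$ and subtracting gives
\begin{equation}\label{eq:closure}
\|\PP_hV\|_\cH\le2R\qquad\text{whenever }|V|\le1 .
\end{equation}
Let $T^\star(R,H,\epsilon)$ be the least number of episodes from which some
algorithm returns a policy $\hat\pi$ with
$\EE[V_1^\star(x_1)-V_1^{\hat\pi}(x_1)]\le\epsilon H$ in every MDP that satisfies
Assumption~\ref{ass:closure}.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose that $\cH$ admits an $(N,S,R)$-system, where $N\ge2$ and $S\ge16$ are powers
of two. Let $H\ge2\log_2(NS)$ and
\[
T_0=\Bigl\lfloor\frac{NS}{4000\log_2S}\Bigr\rfloor .
\]
For every algorithm and every $T\le T_0$, there is an MDP satisfying
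Assumption~\ref{ass:closure}, with two actions, a fixed initial state and known
rewards, in which
\[
\EE\,\mathrm{Regret}(T)\ge HT/4 .
\]
Moreover, $T^\star(R,H,\epsilon)\ge T_0$ for every $\epsilon<1/4$.
\end{theorem}

The norm pays for $N+S$ features, since only one cell has any fine structure. The
learner pays for $NS$, since it must search the cells and each search takes about
$S$ episodes. States within a cell begin to repeat after $\sqrt S$ episodes, but
these repetitions reveal almost nothing until the observed transitions close a
cycle.

\subsection{Upper Bound and Exact Exponents}

\begin{theorem}\label{thm:upper}
Let $\Gamma^\star=\Gamma\bigl(R^2\min\{A^H,\Gamma(R^2)\}\bigr)$. For every kernel
with $K(z,z)\le1$,
\[
T^\star(R,H,\epsilon)\le\mathrm{poly}(H,A,1/\epsilon)\cdot\Gamma^\star\log(2\Gamma^\star),
\]
where the polynomial is universal. The bound is attained with a number of kernel
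evaluations and arithmetic operations that is polynomial in
$H$, $A$, $1/\epsilon$ and $\Gamma^\star$.
\end{theorem}

In the next result, $\tilde\Theta$ hides powers of $\log R$. Its constants may
depend on $\epsilon$, on the kernel in case (ii), and on the sequence $(c_p)$ in
case (iii).

\begin{corollary}\label{cor:main}
Let $A=2$, fix $\epsilon\in(0,1/4)$, and let $R$ be large. Write
$T_{\rm CB}=T^\star(R,1,\epsilon)$ and
$T_{\rm RL}=T^\star(R,\lceil8\log_2R\rceil,\epsilon)$.
\begin{itemize}
\item[(i)] In the worst case over kernels of rank at most $\gamma$, where $\gamma$
exceeds an absolute constant,
\[
T_{\rm CB}=\tilde\Theta(\min\{\gamma,R^2\}),\qquad T_{\rm RL}=\tilde\Theta(\min\{\gamma,R^4\}).
\]
\item[(ii)] Let $\cS=[0,1]^d$ and $K((x,a),(x',a'))=K_0(x,x')\one\{a=a'\}$. Suppose
that the RKHS of $K_0$ is norm-equivalent to the Sobolev space of order $s>d/2$, as
it is for the Mat\'ern kernel of smoothness $s-d/2$. With $\gamma=2s/d$,
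\[
T_{\rm CB}=\tilde\Theta(R^{2/\gamma}),\qquad T_{\rm RL}=\tilde\Theta(R^{2/\gamma+2/\gamma^2}).
\]
\item[(iii)] Let $K(z,z')=\sum_{p\ge0}c_p\la z,z'\ra^p$, where $c_p\ge0$,
$\sum_pc_p=1$, and $\max\{c_p,c_{p+1}\}\ge p^{-O(1)}$ for large $p$. Let $d$ be at
least a sufficiently large multiple of $\log R$. In the worst case over sets $\cZ$
embedded in the unit sphere of $\RR^d$,
\[
T_{\rm CB}=\tilde\Theta(R^2),\qquad T_{\rm RL}=\tilde\Theta(R^4).
\]
\end{itemize}
The lower bounds on $T_{\rm RL}$ also hold for every longer horizon.
\end{corollary}

The normalized NTK of a two-layer ReLU network is $v\kappa(v)$, where
$v=\la z,z'\ra$ and $\kappa(v)=\frac12+\frac1\pi\arcsin v$. It falls under case
(iii), with $c_p\asymp p^{-3/2}$ for even $p$. So do the powers of ReLU considered
by \citet{yang2020}, for which $\kappa$ is replaced by a multiple of an iterated
antiderivative. If instead $\Gamma$ grows polylogarithmically, as it does under
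their exponential decay condition, both quantities in \eqref{eq:law} are
polylogarithmic in $R$.

These results measure the room left in the guarantee of \citet{yang2020}. Even
without its covering term, their regret bound is below the trivial $HT$ only when
$T\gtrsim R^2\Gamma(T)$. For the Laplace kernel on an interval, where $\gamma=2$,
this means $T\gtrsim R^4$. The kernel-bandit rate would bring the threshold down to
$R^2$. The true threshold is $R^{3/2}$, and the contextual-bandit threshold $R$ is
out of reach. In case (iii), a regret bound $\mathrm{poly}(H)R^aT^b$ with $b<1$ is
possible only if $a\ge4(1-b)$.

\section{Proofs of the Main Results}

We state the supporting lemmas where they are needed and prove them in
Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $V$ take values in $[0,H]$. By \eqref{eq:extend}, $r_h+\PP_hV$ has the form
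\eqref{eq:system} with coefficients bounded by $H+1\le2H$. Hence every planted MDP
satisfies Assumption~\ref{ass:closure}.

Draw $i^*$ uniformly, and draw $\xi$ as in \S\ref{sec:funnel}. We show that, with
probability at least $0.63$, the algorithm earns no reward in $T$ episodes. By
conditioning on its internal randomness, we may assume that it is deterministic.
Let $P_0$ be the law of the transcript $\omega$ of $T$ episodes in the null MDP. Let
$q_i$ be the probability of earning no reward given $i^*=i$.

\vskip5pt
\noindent{\bf Step I: the likelihood.}
Fix $i$ and a transcript $\omega$ with $P_0(\omega)>0$. Let $n_i$ be the number of
its episodes that select cell $i$. Each of them traces a path of $L$ edges on the
vertex set $\{0,\dots,L\}\times[S]$. Let $\mathsf G$ be the union of these paths, as
a multigraph, so that parallel edges form a cycle. Let $Y$ be the number of ordered
pairs of paths, equal or not, that lie in the same component.

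Consider an edge $e$ that leaves $(\ell,j)$ with action $a$ and arrives at
$(\ell+1,j')$. Put $\eta=2^{-\ell-1}$. This is both the probability that $a$ is
correct and the probability that a state of level $\ell+1$ is alive. For $y\in[S]$,
define
\[
\psi_{e,y}=\frac{\one\{\xi_{\ell j}=a,\ \xi_{\ell+1,y}\ne\bot\}}{\eta}
+\frac{\one\{\xi_{\ell j}\ne a,\ \xi_{\ell+1,y}=\bot\}}{1-\eta},\qquad
\psi_e=\psi_{e,j'},\qquad Z_e=\frac1S\sum_{y}\psi_{e,y}.
\]
If $\psi_e>0$, the planted probability of this transition is $\psi_e/(SZ_e)$. Its
null probability is $1/S$. Define
\[
\QQ_\omega(\xi)=\Pr(\xi)\prod_e\psi_e,\qquad W=\sum_e\log Z_e .
\]
Let $\cD$ be the event that all $n_i$ paths end at dead states.

\begin{lemma}[Labels on a Forest]\label{lem:forest}
If $\mathsf G$ is a forest, then $\QQ_\omega$ is a probability distribution,
$\QQ_\omega(W)\le LY/S$, and $\QQ_\omega(\cD^c)\le n_i2^{-L}$.
\end{lemma}

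\noindent{\bf Step II: the graph under the null.}

\begin{lemma}[Random Paths]\label{lem:paths}
Draw $\bar n$ independent uniform paths from $[S]^{L+1}$, and suppose that
$\theta=\bar n(L+1)/S<1$. Their union contains a cycle with probability at most
$\theta^2/(1-\theta)$, and $\EE Y\le\bar n/(1-\theta)$.
\end{lemma}

Take $\bar n=\lfloor S/(400(L+1))\rfloor$. Then $\theta\le1/400$ and
$\bar n2^{-L}=8\bar n/S\le0.01$. Let $\cE$ be the event that $n_i\le\bar n$ and
$\mathsf G$ is a forest, and define the sub-probability measure
\[
\QQ(\omega,\xi)=P_0(\omega)\,\one_\cE(\omega)\,\QQ_\omega(\xi).
\]
In the null MDP, the path taken within a cell does not depend on the actions. We may
therefore draw the paths for successive visits to cell $i$ in advance. When
$n_i\le\bar n$, the graph $\mathsf G$ is contained in the union of the first
$\bar n$ of them. The two lemmas give
\begin{equation}\label{eq:three}
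\QQ(1)\ge1-P_0(n_i>\bar n)-\frac{\theta^2}{1-\theta},\qquad
\QQ(W)\le\frac\theta{1-\theta},\qquad \QQ(\cD^c)\le0.01 .
\end{equation}

\noindent{\bf Step III: change of measure.}
Consider the auxiliary MDP with the planted transitions below level $L$ and the null
transitions at level $L$. On the support of $\QQ$, the quantity
$e^{-W}\QQ(\omega,\xi)$ is the joint probability of $(\omega,\xi)$ in this MDP.
Hence $\QQ(e^{-W})\le1$. On $\cD$, it is also the joint probability in the planted
MDP, and $\omega$ contains no reward. Hence $\QQ(\one_\cD e^{-W})\le q_i$. Applying
the Cauchy--Schwarz inequality on $\cD$ and on $\cD^c$, we obtain
\[
\QQ(1)-\tfrac12\QQ(W)\le\QQ(e^{-W/2})\le\sqrt{q_i}+\sqrt{\QQ(\cD^c)} .
\]
By \eqref{eq:three}, $\sqrt{q_i}\ge0.898-P_0(n_i>\bar n)$. Since $\sum_in_i=T$, the
average of $P_0(n_i>\bar n)$ over $i$ is at most $T/(N(\bar n+1))\le0.1$. By
Jensen's inequality, the average of $q_i$ is at least $0.798^2>0.63$.

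It follows that the expected return of each of the $T$ episodes is at most
$0.37H_0$. On the other hand, some level has no alive state with probability at most
$\sum_{\ell\le L}\exp(-S2^{-\ell})<0.01$. Otherwise, selecting $i^*$ and playing the
correct actions earns $H_0$. Since $H_0\ge H/2$, each episode has expected
suboptimality at least $0.62H_0>H/4$. Some choice of $(i^*,\xi)$ is at least as bad
as the average, which proves the regret bound. For the last claim, let an algorithm
that uses fewer than $T_0$ episodes play its output in one further episode.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We first analyze Algorithm~\ref{alg:main}. Call a sub-probability measure $\nu$ on
$\cZ$ \emph{covered} by $\rho$ if $\nu\le2AC\rho$. In the next two lemmas, $\rho$,
$\nu$ and the functions are fixed before the samples are drawn. All constants in
$O(\cdot)$ are absolute.

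\begin{lemma}[Optimistic Regression]\label{lem:fit}
Let $g(z)=\EE[y\,|\,z]$ satisfy $\|g\|_\cH\le2R$, and let $\hat g$ be the output of
{\normalfont\textsc{Fit}}$(\rho,y,M)$. Then $\EE\rho(|g-\hat g|)\le3\sigma$. If
$\nu$ is covered by $\rho$, then $\EE\nu((g-\hat g)_+)\le3\sqrt A\,\sigma$.
\end{lemma}

\begin{lemma}[Detection of Rare Sets]\label{lem:novelty}
Let $u$ be the output of {\normalfont\textsc{Novelty}}$(\rho)$ at step $h$. Then
$\EE\rho(u)\le8\sigma$. Suppose that $\nu$ is covered by $\rho$, and that
$f\colon\cZ\to[0,1]$ satisfies $\|f\|_\cH\le2R$ and $\|f\|_{\rho'}^2\le1/C$. Then
\[
\nu(\bar\PP_hf)\le\EE\nu(u)+O(\sqrt A\,\sigma).
\]
\end{lemma}

\noindent{\bf Step I: a truncated comparator.}
We will define sets $F_i\subseteq\cS$, used only in the analysis. We take
$F_1=F_2=\emptyset$ and fix $F_{h+2}$ at the end of stage $h$. Run $\pi^\star$, and
discard the trajectory as soon as $x_i\in F_i$. Let $\bar\nu_i$ and $\nu_i$ be the
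resulting sub-probability laws of $x_i$ and $z_i$. Thus $\bar\nu_{i+1}$ is the
restriction of $\nu_i\PP_i$ to $F_{i+1}^c$. We maintain the invariant
\begin{equation}\label{eq:invariant}
\bar\nu_i\le C\cdot(\text{law of }x_i\text{ under }p_i).
\end{equation}
It holds for $i\le2$ because $C\ge A$. Since $p_i$ acts uniformly at step $i$,
\eqref{eq:invariant} implies that $\nu_i$ is covered by every $\rho_i^k$.

\vskip5pt
\noindent{\bf Step II: one stage.}
In an exploration stage, put $\tilde r_h^k=Q_h^k$ and $\tilde r_i^k=0$ for $i<h$. In
the final stage, put $\tilde r_i^k=r_i/H$. Let
$\delta_i^k=\tilde r_i^k+\PP_iV_{i+1}^k-Q_i^k$, and let $\bar d_i^k$ and $d_i^k$ be
the laws of $x_i$ and $z_i$ under $\pi^k$. Because $V_{i+1}^k\ge0$,
\begin{align*}
\nu_i(\tilde r_i^k)&\le\bar\nu_i(V_i^k)-\bar\nu_{i+1}(V_{i+1}^k)+\nu_i(\delta_i^k)
+\bar\nu_i\bigl(\la Q_i^k,\pi_i^\star-\pi_i^k\ra\bigr),\\
d_i^k(\tilde r_i^k)&=\bar d_i^k(V_i^k)-\bar d_{i+1}^k(V_{i+1}^k)+d_i^k(\delta_i^k).
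\end{align*}
When we sum over $i\le h$ and subtract, the value terms cancel, since
$\bar\nu_1=\bar d_1^k$ and $V_{h+1}^k=0$.

In an exploration stage, $\delta_h^k=0$. In every other case, Lemma~\ref{lem:fit}
applies conditionally on the past, by Assumption~\ref{ass:closure} and
\eqref{eq:closure}. As $d_i^k\le2\rho_i^k$, it gives
$\EE[\nu_i(\delta_i^k)-d_i^k(\delta_i^k)]=O(\sqrt A\sigma)$. At every state,
exponential weights with gains in $[0,1]$ satisfy
\[
\sum_{k=1}^J\la Q_i^k,\pi_i^\star-\pi_i^k\ra\le\frac{\log A}\sigma+\frac{\sigma J}8\le2\sigma J
\]
\citep[Theorem 2.2]{cesa2006}. The measure $\bar\nu_i$ does not depend on $k$, so
\begin{equation}\label{eq:stage}
\frac1J\sum_{k=1}^J\EE\sum_{i\le h}\bigl[\nu_i(\tilde r_i^k)-d_i^k(\tilde r_i^k)\bigr]
\le O(\sqrt AH\sigma).
\end{equation}

\noindent{\bf Step III: extending the cover.}
At the start of exploration stage $h$, the measures $\nu_1,\dots,\nu_{h+1}$ are
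fixed. If round $k$ is selected, the law of $x_{h+2}$ under $p_{h+2}$ is
$\tau^k=\rho_h^k\bar\PP_h\PP_{h+1}$. Let $F^k$ be the positive set in a Hahn
decomposition of $\nu_{h+1}\PP_{h+1}-C\tau^k$. We take $F_{h+2}=F^k$ for the
selected $k$, so \eqref{eq:invariant} holds at step $h+2$.

It remains to bound the discarded mass. By construction, $\tau^k(F^k)\le1/C$. The
function $f^k=\PP_{h+1}\one_{F^k}$ is fixed before round $k$. It takes values in
$[0,1]$, has RKHS norm at most $2R$, and satisfies
$\|f^k\|^2_{\rho_h^k\bar\PP_h}\le\tau^k(F^k)\le1/C$. Since
$\nu_{h+1}\le A\,\nu_h\bar\PP_h$, Lemma~\ref{lem:novelty} gives
\[
\EE\,(\nu_{h+1}\PP_{h+1})(F^k)=\EE\nu_{h+1}(f^k)\le A\,\EE\nu_h(\bar\PP_hf^k)
\le A\,\EE\nu_h(Q_h^k)+O(A^{3/2}\sigma).
\]
The same lemma gives $\EE d_h^k(Q_h^k)\le16\sigma$. Averaging over $k$ and using
\eqref{eq:stage}, we find that the expected mass discarded at step $h+2$ is
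$O(A^{3/2}H\sigma)$.

\vskip5pt
\noindent{\bf Step IV: conclusion.}
The difference $\EE_{x_1}V_1^\star(x_1)/H-\sum_i\nu_i(r_i/H)$ is at most the total
discarded mass. By \eqref{eq:stage} for the final stage, the output has expected
suboptimality $H\cdot O(A^{3/2}H^2\sigma)$. This is at most $\epsilon H$ when $c_0$
is small enough.

The algorithm uses at most $HJ((H+2)n+m)$ episodes. Since
$t_0=120\sigma^{-11}R^2\Gamma(R^2)$, \eqref{eq:subadd} gives
$n=O(\sigma^{-14}\Gamma(R^2\Gamma(R^2)))$. Each $\pi_i^k$ is a softmax of a sum of at
most $J$ stored functions, and each function is computed by linear algebra in
dimension $n$. This proves the theorem when $\Gamma(R^2)\le A^H$.

Otherwise, set $C=A^H$, let every $p_i$ be uniform, and run only the final stage.
Then \eqref{eq:invariant} holds with all $F_i$ empty. Lemma~\ref{lem:fit} does not
use the value of $C$, so Steps II and IV apply with $t_0=4R^2A^H/\sigma^2$.
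\end{proof}

\section{Conclusions}

Exploring over many steps has an unavoidable cost under the closure assumption of
\citet{yang2020}. It adds at most one application of the information gain, and for
the three families in Table~\ref{tab:summary} it adds exactly that. Our bounds match
in $R$, at constant accuracy and up to logarithms. They do not match in $\epsilon$,
$H$ or $A$, where the polynomial in Theorem~\ref{thm:upper} has high degree. The
upper bound also needs independent initial states. The optimal joint dependence on
$R$ and $\epsilon$ remains open.

\appendix

\section{Proof of Corollary \ref{cor:main}}

\begin{proof}
An $(N,S,R)$-system gives $T_{\rm CB}\ge N/2$. To see this, draw the initial state
uniformly from $\{x_{i,1}\}_i$, and let $r_1(x,a)=\sum_i\one\{a=a_i\}\Phi_i(x)$ for
independent uniform bits $a_i$. After at most $N/2$ episodes, at least half of the
bits are unseen, so the expected suboptimality is at least $1/4$. By
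Theorems~\ref{thm:lower} and~\ref{thm:upper}, it remains to bound $\Gamma$ and to
construct systems. We round $N$ and $S$ down to powers of two. We always have
$N,S\le R^2$, so the horizon $\lceil8\log_2R\rceil$ is long enough.

\vskip5pt
\noindent{\bf Case (i): Finite Spectrum.}
A kernel of rank $\gamma$ has $\Gamma(t)=O(\min\{t,\gamma\log(2t)\})$. For the lower
bounds, let $\cS=\{x_{ij}\}$, and let $\Phi_i$ and $\varphi_{ij}$ be the indicators
of cell $i$ and of $x_{ij}$. Set
\[
K\bigl((x_{ij},a),(x_{i'j'},a')\bigr)=\tfrac12\one\{(i,a)=(i',a')\}\bigl(1+\one\{j=j'\}\bigr).
\]
This kernel has rank $2NS$, and \eqref{eq:system} has squared norm at most
$16N+4S$. For $T_{\rm RL}$, take $N=S=\min\{R^2/80,\sqrt{\gamma/2}\}$. For
$T_{\rm CB}$, take $S=1$ and $N=\min\{R^2/80,\gamma/2\}$.

\vskip5pt
\noindent{\bf Case (ii): Polynomial Decay.}
Sobolev functions on $[0,1]^d$ extend boundedly to periodic Sobolev functions on a
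larger cube. Hence $K_0$ is dominated, in the positive semidefinite order, by a
kernel with trigonometric eigenfunctions and eigenvalues $O(j^{-\gamma})$. As in
\citet{vakili2021}, split off its first $p$ terms and use
$\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\tr G_2$. This gives
$\Gamma(t)=O(p\log(2t)+tp^{1-\gamma})$, and so
$\Gamma(t)=O(t^{1/\gamma}\log(2t))$. The upper bounds follow.

Fix a smooth $\chi\colon\RR^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one
on $[1/3,2/3]^d$. Choose $N$ disjoint cubes in $\cS$ of side $\asymp N^{-1/d}$. In
the middle third of each, choose $S$ disjoint cubes of side $\asymp(NS)^{-1/d}$. Let
$\Phi_i$ and $\varphi_{ij}$ be the copies of $\chi$ on these cubes, and let $x_{ij}$
be the centers of the small cubes. Property (i) of Definition~\ref{def:system} holds.

Consider a sum of $M$ disjointly supported copies of side $\eta\le1$, with
coefficients in $[-1,1]$. Its squared Sobolev norm of integer order $l\ge0$ is
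$O(M\eta^{d-2l})$. By H\"older's inequality on the Fourier side, the same bound holds
for $l=s$. Thus \eqref{eq:system} has squared norm
\[
O\bigl(N^\gamma+S(NS)^{\gamma-1}\bigr).
\]
For $S\le N^{1/\gamma}$, this is $O(N^\gamma)$. We may therefore take
$N\asymp R^{2/\gamma}$ and $S\asymp R^{2/\gamma^2}$.

\vskip5pt
\noindent{\bf Case (iii): Neural Tangent Kernels.}
The upper bounds follow from $\Gamma(t)\le t$. For the lower bounds, use the states
and indicators of case (i). Choose $p=O(\log(NS))$ with $2^p\ge(4NS)^2$, and
$q\in\{2p^2,2p^2+1\}$, so that $c_p,c_q\ge p^{-O(1)}$. In dimension $O(\log(NS))$,
random sign vectors provide unit vectors $u_{ia}$ and $v_j$ whose pairwise inner
products are at most $1/2$ in absolute value. Embed $(x_{ij},a)$ as
\[
z_{ija}=\bigl(\sqrt{1-1/p}\;u_{ia},\ \sqrt{1/p}\;v_j\bigr).
\]
Distinct points satisfy $|\la z,z'\ra|^q\le(1-\frac1{2p})^q\le e^{-p}$. By
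Gershgorin's theorem, the Gram matrix of $K$ on $\cZ$ dominates $c_qI/2$. Every
function $f$ on $\cZ$ therefore satisfies
\begin{equation}\label{eq:interp}
\|f\|_\cH^2\le\frac2{c_q}\sum_{z\in\cZ}f(z)^2 .
\end{equation}
In particular, the last sum in \eqref{eq:system} has squared norm $O(S/c_q)$. For the
other terms, put $\beta_{ia}=\alpha+\alpha_{ia}$ and
\[
f(z)=(1-1/p)^{-p/2}\sum_{i,a}\beta_{ia}\la z,(u_{ia},0)\ra^p .
\]
Then $\|f\|_\cH^2=O(N/c_p)$ and $|f(z_{ija})-\beta_{ia}|\le4N2^{-p}$. By
\eqref{eq:interp}, the error has squared norm $O(1/c_q)$. Hence \eqref{eq:system} has
squared norm at most $(N+S)p^{O(1)}$, and we may take $N=S=R^2/(\log R)^{O(1)}$.
\end{proof}

\section{Proofs of the Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:forest}}

\begin{proof}
Fix the label at one endpoint of an edge $e$, and average $\psi_e$ over the prior law
of the label at the other endpoint. The result is one, whichever endpoint is fixed.
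We can therefore sum out the leaves of any tree one at a time, until only a chosen
root remains. This shows that $\QQ_\omega$ has total mass one and that each single
label keeps its prior law. Labels in different components are independent, because
$\QQ_\omega$ is a product over components. A union bound gives
$\QQ_\omega(\cD^c)\le n_i2^{-L}$.

Let $e$ leave level $\ell$. If $(\ell+1,y)$ lies outside the component of $e$,
independence gives $\QQ_\omega(\psi_{e,y})=1$. If it lies inside, then
\[
\QQ_\omega(\psi_{e,y})\le\frac{\QQ_\omega(\xi_{\ell+1,y}\ne\bot)}\eta
+\frac{\QQ_\omega(\xi_{\ell+1,y}=\bot)}{1-\eta}=2 .
\]
The number of such $y$ is at most the number $c_e$ of paths in that component. Hence
$\QQ_\omega(\log Z_e)\le\QQ_\omega(Z_e-1)\le c_e/S$. Finally, $\sum_ec_e=LY$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:paths}}

\begin{proof}
Form the bipartite graph that joins each path to its $L+1$ vertices. It has $\bar n$
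more nodes and $\bar n$ more edges than the union of the paths, and the same number
of components. So one graph is a forest exactly when the other is.

A cycle in the bipartite graph specifies $k\ge2$ distinct paths in cyclic order,
together with a level at which each path meets the next. The two levels attached to
any one path differ, so the $k$ coincidences involve distinct random coordinates.
They occur together with probability $S^{-k}$. There are at most $(\bar n(L+1))^k$
such patterns, and so a cycle exists with probability at most
$\sum_{k\ge2}\theta^k$. The same count for open chains shows that a given path is
connected to at most $\sum_{k\ge0}\theta^k$ paths in expectation.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fit}}

\begin{proof}
For a fixed $f$ with $\|f\|_\cH\le2R$, write $\mathbf f=(f(z^i))_{i\le n}$ and
$e_f=f\one_{U^c}-\la w,\mathbf f\ra$. We first show that \textsc{Features}$(\rho)$
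satisfies
\begin{equation}\label{eq:features}
|w(z)|\le\sigma\ \text{ for all }z,\qquad \EE\rho(U)\le\sigma,\qquad
\EE\|e_f\|_\rho^2\le\sigma^2/C .
\end{equation}
Let $\Lambda=\lambda I+\sum_{i\le n}\phi(z^i)\phi(z^i)^\top$. Then
$b(z)^2=\phi(z)^\top\Lambda^{-1}\phi(z)$, and
$w_i(z)=\phi(z^i)^\top\Lambda^{-1}\phi(z)$ off $U$. Hence $|w(z)|\le b(z)\le\sigma$
off $U$.

For the other two claims we use exchangeability, as in \citet{mourtada2022}. Draw one
more point $z\sim\rho$, and let $\Lambda_+=\Lambda+\phi(z)\phi(z)^\top$. Its leverage
$\phi(z)^\top\Lambda_+^{-1}\phi(z)=b(z)^2/(1+b(z)^2)$ is at least $\sigma^2/2$ on
$U$. By Lemma~\ref{lem:leverage} below, the $n+1$ leverages sum to at most
$6\Gamma(t_0)$. Thus $\EE\rho(U)\le12\Gamma(t_0)/(\sigma^2(n+1))\le\sigma$.

Off $U$, we have
\[
e_f(z)=\lambda\phi(z)^\top\Lambda^{-1}f=(1+b(z)^2)\cdot\lambda\phi(z)^\top\Lambda_+^{-1}f,
\]
and the first factor on the right is at most two. The squares of the second factor,
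summed over all $n+1$ points, equal
$\lambda^2f^\top\Lambda_+^{-1}(\Lambda_+-\lambda I)\Lambda_+^{-1}f\le\lambda\|f\|_\cH^2/4$.
Therefore $\EE\|e_f\|_\rho^2\le\lambda\|f\|_\cH^2/(n+1)\le4R^2/t_0$, which proves
\eqref{eq:features}.

On $U$ we have $0\le\hat g-g\le1$. Off $U$, clipping can only reduce the error, so
$|g-\hat g|\le|e_g|+|\la w,\mathbf y-\mathbf g\ra|$. Given the points $z^i$, the
entries of $\mathbf y-\mathbf g$ are independent, centered and bounded by one. The
last term thus has mean at most $\sigma$ at every $z$. Integrating against $\rho$
gives the first claim. The second follows because every covered $\nu$ satisfies
\begin{equation}\label{eq:transfer}
\nu(|e|)\le\sqrt{\nu(e^2)}\le\sqrt{2AC}\,\|e\|_\rho
\end{equation}
for all functions $e$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:novelty}}

\begin{proof}
{\bf Step I: the set $B$ is small.}
Condition on $w$ and $w'$, and let $\Sigma,\Sigma',X$ be the population versions of
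\eqref{eq:cov}. Let $\cG$ be the event that the three matrices
\[
\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2},\qquad
\Sigma'^{-1/2}(\hat\Sigma'-\Sigma')\Sigma'^{-1/2},\qquad
\Sigma^{-1/2}(\hat X-X)\Sigma'^{-1/2}
\]
all have operator norm at most $\sigma$. The vectors $\Sigma^{-1/2}w$ and
$\Sigma'^{-1/2}w'$ have squared length at most $n$ and second moment at most $I$.
Each matrix is therefore an average of $m$ independent centered $n\times n$ matrices
$\Xi$ with $\|\Xi\|\le2n$ and $\EE\Xi\Xi^\top,\EE\Xi^\top\Xi\preceq nI$. By the
matrix Bernstein inequality \citep[Theorem 1.6]{tropp2012}, such an average has norm
above $\sigma$ with probability at most
$2n\exp\bigl(-m\sigma^2/(2n+4n\sigma/3)\bigr)$. Hence $\Pr(\cG^c)\le\sigma$. On
$\cG$ we have $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and likewise for $\Sigma'$.

The maps $v\mapsto\la\Sigma^{-1/2}w,v\ra$ and $v\mapsto\la\Sigma'^{-1/2}w',v\ra$ are
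contractions from $\RR^n$ into $L^2(\rho)$ and $L^2(\rho')$. The matrix
$\Sigma^{-1/2}X\Sigma'^{-1/2}$ is the second map, followed by $\bar\PP_h$, followed
by the adjoint of the first. By Lemma~\ref{lem:spectrum} below, it is within
$2\sigma$ of a matrix of rank at most $D$. On $\cG$, it follows that $\hat M$ is
within $6\sigma$ of such a matrix, so $\Pi$ has rank at most $D$. Then
$\rho(|\Pi\hat\Sigma^{-1/2}w|^2)\le2D$. Markov's inequality and \eqref{eq:features}
give $\EE\rho(B)\le4\sigma$. By Lemma~\ref{lem:fit},
$\EE\rho(u)\le4\sigma+\EE\rho'(U')+3\sigma\le8\sigma$.

\vskip5pt
\noindent{\bf Step II: an approximate linear relation.}
Let $g=\bar\PP_h(f\one_{U'^c})$. It takes values in $[0,1]$ and satisfies
$\|g\|_\cH\le2R$ and $\|g\|_\rho^2\le1/C$. It is independent of the sample that
defines $w$. Pointwise,
\[
\bar\PP_hf\le\max\{\one_B,\ \bar\PP_h\one_{U'}\}+g\one_{B^c}.
\]
By Lemma~\ref{lem:fit}, the expected $\nu$-integral of the first term is at most
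$\EE\nu(u)+3\sqrt A\sigma$. Since $\Pr(\cG^c)\le\sigma$, it suffices to show that
$\EE[\one_\cG\,\nu(g\one_{B^c})]=O(\sqrt A\sigma)$.

Define $\mathbf g,e_g$ from the sample behind $w$, and $\mathbf f,e_f$ from the sample
behind $w'$. By \eqref{eq:features} and the triangle inequality,
\begin{equation}\label{eq:sizes}
\EE\|e_g\|_\rho,\ \EE\|e_f\|_{\rho'}\le\frac\sigma{\sqrt C},\qquad
\EE\frac{|\mathbf g|}{\sqrt n},\ \EE\frac{|\mathbf f|}{\sqrt n}\le\frac1{\sqrt C},\qquad
\EE|\Sigma^{1/2}\mathbf g|,\ \EE|\Sigma'^{1/2}\mathbf f|\le\frac2{\sqrt C}.
\end{equation}
For a fresh pair $(z,z')$, the definition of $g$ gives
$\EE_{z,z'}[w(z)g(z)]=\EE_{z,z'}[w(z)(f\one_{U'^c})(z')]$. Since $w$ vanishes on $U$,
this can be written as $\hat\Sigma\mathbf g=\hat X\mathbf f+\Delta$, where
\[
\Delta=\tfrac{\sigma^2}n\mathbf g+\EE_{z,z'}\bigl[w(z)(e_f(z')-e_g(z))\bigr]
+(\hat\Sigma-\Sigma)\mathbf g-(\hat X-X)\mathbf f .
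\]
On $\cG$, bounding the terms one at a time gives
\[
|\Sigma^{-1/2}\Delta|\le\sigma\frac{|\mathbf g|}{\sqrt n}+\|e_f\|_{\rho'}+\|e_g\|_\rho
+\sigma|\Sigma^{1/2}\mathbf g|+\sigma|\Sigma'^{1/2}\mathbf f| .
\]
Now put
\[
v=(I-\Pi)\hat\Sigma^{1/2}\mathbf g
=(I-\Pi)\hat M\hat\Sigma'^{1/2}\mathbf f+(I-\Pi)\hat\Sigma^{-1/2}\Delta .
\]
Because $\|(I-\Pi)\hat M\|\le6\sigma$, \eqref{eq:sizes} yields
$\EE[\one_\cG|v|]=O(\sigma/\sqrt C)$.

\vskip5pt
\noindent{\bf Step III: the function $g$ is small off $B$.}
For $z\notin B$,
\[
g(z)=\la\Pi\hat\Sigma^{-1/2}w(z),\hat\Sigma^{1/2}\mathbf g\ra
+\la\hat\Sigma^{-1/2}w(z),v\ra+e_g(z).
\]
The first term is at most $\sqrt{D/\sigma}\,|\hat\Sigma^{1/2}\mathbf g|$, uniformly
in $z$. By \eqref{eq:sizes}, its expectation on $\cG$ is
$O(\sqrt{D/(\sigma C)})=O(\sigma)$. On $\cG$, the sum of the other two terms has
$L^2(\rho)$ norm at most $\sqrt2|v|+\|e_g\|_\rho$. By \eqref{eq:transfer}, it
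contributes $\sqrt{2AC}\cdot O(\sigma/\sqrt C)=O(\sqrt A\sigma)$.
\end{proof}

\section{Information Gain and the Spectrum of the Transitions}

The first lemma uses the standard elliptical potential argument.

\begin{lemma}\label{lem:leverage}
Let $t\ge1$, let $\phi_1,\dots,\phi_k$ be the features of any $k$ points, and let
$\Lambda=\frac ktI+\sum_i\phi_i\phi_i^\top$. Then
$\sum_i\phi_i^\top\Lambda^{-1}\phi_i\le6\Gamma(t)$.
\end{lemma}

\begin{proof}
Rounding $t$ up increases the left side, so assume that $t$ is an integer. Work in the
span of the $\phi_i$. Starting from $\Omega=I$, repeat the following $t$ times: choose
$i$ to maximize $\phi_i^\top\Omega^{-1}\phi_i$, and add $\phi_i\phi_i^\top$ to
$\Omega$. The successive maxima satisfy $1\ge s_1\ge\dots\ge s_t$. For the final
$\Omega$,
\[
\sum_js_j\le2\sum_j\log(1+s_j)=2\log\det\Omega\le4\Gamma(t).
\]
Hence $\phi_i^\top\Omega^{-1}\phi_i\le4\Gamma(t)/t$ for all $i$. With
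$\Psi=\frac tk\sum_i\phi_i\phi_i^\top$, the sum in the lemma equals
\[
\tr\bigl[\Psi(I+\Psi)^{-1}\bigr]\le\log\det(\Omega+\Psi)
\le\log\det\Omega+\tr(\Omega^{-1}\Psi)\le6\Gamma(t).\qedhere
\]
\end{proof}

The second lemma accounts for the inner information gain in \eqref{eq:law}. Its first
step is an elementary relative of the little Grothendieck theorem.

\begin{lemma}\label{lem:spectrum}
Under Assumption~\ref{ass:closure}, for every probability measure $\rho$ on $\cZ$, the
operator $\bar\PP_h\colon L^2(\rho\bar\PP_h)\to L^2(\rho)$ is within $2\sigma$, in
operator norm, of an operator of rank at most $D=30\Gamma(R^2)/\sigma^6$.
\end{lemma}

\begin{proof}
Averaging over the action is a contraction, so it suffices to treat
$\PP_h\colon L^2(\rho\PP_h)\to L^2(\rho)$. Write $P_z=\PP_h(\cdot\,|\,z)$.

We first find a measure that nearly dominates every $P_z$. Start from $\mu=0$. While
some $z$ has $(P_z-\mu)_+(\cS)>\sigma^2$, replace $\mu$ by the maximum $\mu\vee P_z$.
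Suppose that $z^1,\dots,z^k$ have been chosen. Partition $\cS$ into sets $E_j$ such
that $\mu=P_{z^j}$ on $E_j$, and let $g_j=\PP_h\one_{E_j}$. Then
$k\sigma^2\le\mu(\cS)=\sum_jg_j(z^j)$. For independent uniform signs $\zeta_j$,
\eqref{eq:closure} gives
\[
\sum_j\|g_j\|_\cH^2=\EE\Bigl\|\PP_h\sum_j\zeta_j\one_{E_j}\Bigr\|_\cH^2\le4R^2 .
\]
Also $\sum_{i,j}g_j(z^i)^2\le k$, because the $g_j$ are nonnegative and sum to one.
Take $\Lambda$ as in Lemma~\ref{lem:leverage} with $t=R^2$. By the Cauchy--Schwarz
inequality,
\[
(k\sigma^2)^2\le\Bigl(\sum_j\phi(z^j)^\top\Lambda^{-1}\phi(z^j)\Bigr)
\Bigl(\sum_jg_j^\top\Lambda g_j\Bigr)\le6\Gamma(R^2)\cdot5k .
\]
The procedure therefore stops, with $\mu(\cS)\le k\le30\Gamma(R^2)/\sigma^4$.

Now split $P_z=P_z\wedge\mu+(P_z-\mu)_+$, and call the corresponding operators $P'$
and $P''$. By the Cauchy--Schwarz inequality, $(P''V)^2\le\sigma^2\,\PP_h(V^2)$, so
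$\|P''\|\le\sigma$. Let $p(z,x)\in[0,1]$ be a jointly measurable density of
$P_z\wedge\mu$ with respect to $\mu$, and let $q(x)=\int p(z,x)\,\rho(dz)$. As an
operator on $L^2(q\mu)$, $P'$ has integral kernel $p/q$. Its squared Hilbert--Schmidt
norm is
\[
\iint_{q>0}\frac{p^2}q\,d\rho\,d\mu\le\iint_{q>0}\frac pq\,d\rho\,d\mu\le\mu(\cS).
\]
Since $q\mu\le\rho\PP_h$, the same bound holds on $L^2(\rho\PP_h)$. Hence at most
$\mu(\cS)/\sigma^2\le D$ singular values of $P'$ exceed $\sigma$. Discarding the
others, together with $P''$, changes $\PP_h$ by at most $2\sigma$.
\end{proof}

\end{document}
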